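# A Quadratic Budget of Learnability for Neural Networks Trained by Noisy Gradient Descent on Boolean Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel regression obeys a conservation law: with $n$ training examples, the learnabilities of a complete orthonormal basis sum to at most $n$. We prove a budget of this kind for finite networks that learn features. Consider any model whose predicted function has norm at most one, trained by gradient descent with clipped per-example gradients and added Gaussian noise. The same $n$ examples may be reused at every step. Let $\mu^2$ bound the cumulative squared signal-to-noise ratio of a single example. For every orthonormal family of Boolean targets, the total learnability, measured relative to training on random labels, is at most

$$2+300\,n^2\big(e^{12\mu^2}-1\big).$$

The architecture and the number of steps enter only through $\mu$. For $\mu\le1$ and $n\mu$ large, a two-layer diagonal network attains this order up to a squared logarithm. At fixed $\mu$, feature learning can therefore square the kernel budget, up to logarithms, and can do no more. The exponential in $\mu^2$ is also necessary: over all models, the least $\mu^2$ that permits learning every $d$-bit parity from polynomially many examples is $\Theta(d)$. The proof handles data reuse through a stopping rule based on reverse hypercontractivity.

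## 1. Introduction

Simon, Dickens and DeWeese (2021) describe the inductive bias of kernel regression as a budget. They define the learnability of a target as its normalized inner product with the predicted function. They then show that the learnabilities of a complete orthonormal basis sum to at most the number of training examples. A kernel decides how this total is spent and cannot enlarge it. Through the neural tangent kernel (Jacot et al., 2018), the same holds for infinitely wide networks.

Their larger aim is to understand finite networks, whose kernels change during training. Such networks can exceed the kernel budget, and it is natural to ask whether they have a budget of their own. Two facts make this question difficult.

(a) With sufficiently precise gradients, a suitable network can emulate any efficient learning algorithm (Abbe & Sandon, 2020). It can then learn exponentially many orthogonal targets. A law valid for all architectures must depend on the precision of training.

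(b) In the setting of the conservation law, one training set is used over and over. The weights then depend on every example, so later gradients are not independent estimates of a population gradient. The lower bounds we know of avoid this dependence. They use population gradients, fresh examples, or perturbations large enough to hide the sampling fluctuations of the whole dataset.

We prove a budget for arbitrary architectures with unlimited data reuse. It needs only enough noise to mask the contribution of one example.

### 1.1. Summary of Paper

We measure the precision of training by its *exposure* $\mu^2$. This is the squared size of one example's contribution to the updates, divided by the noise variance and summed over training. Our main result (Theorem 3.1) bounds the total learnability of any orthonormal Boolean family by $2+300n^2(e^{12\mu^2}-1)$, for normalized outputs and relative to a random-label baseline.

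We then show that the bound has the right form. For $\mu\le1$ and $n\mu$ large, the order $n^2\mu^2$ is exact for the class of methods we study, and gradient descent on a diagonal network reaches it up to a squared logarithm (Theorem 3.2).

The budget follows from a stronger statement (Theorem 3.3). For all but $O(n^2e^{12\mu^2})$ members of the family, the entire training trajectory is close in distribution to the trajectory on random labels. A version of this statement needs no clipping, provided gradients stay moderate on random labels (Corollary 3.4).

Finally, we study parities. At bounded exposure, a fully connected network with a permutation-invariant initialization needs $\Omega\big(\binom dk^{1/2}\big)$ examples to learn one parity of degree $k$, at any width and depth. Learning all parities from polynomially many examples becomes possible at exposure of order $d$, and not before (Corollary 4.1).

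### 1.2. Related Work

Kamath et al. (2020) and Hsu (2025) prove dimension lower bounds for kernel methods that are closely related to the conservation law. These use the fact that all predictions lie in one $n$-dimensional space, which fails under feature learning.

Orthogonality also underlies statistical query lower bounds (Kearns, 1998; Blum et al., 1994) and their analogues for gradient methods (Shalev-Shwartz et al., 2017). Abbe & Sandon (2020) analyze noisy descent on fresh batches by comparing it with training on random labels. We use the same reference process. Abbe & Boix-Adserà (2022) treat population gradients with Gaussian noise and use symmetry to obtain bounds for single targets, as we do in Corollary 4.1(b). Abbe et al. (2021) reduce full-batch descent to statistical queries when gradient precision is coarse compared with the sampling error. Dandi et al. (2024) show that reusing a batch can defeat lower bounds proved for a single pass.

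The closest technical precedent comes from differential privacy. Cheu & Ullman (2021) prove a lower bound of order $2^{d/2}$ for agnostic parity learning by pan-private algorithms, which read their data once. They replace examples one at a time and treat the later examples as post-processing. We borrow the one-at-a-time replacement, and the quadratic scaling is already visible in their result. The post-processing step is unavailable when examples are reused. Our stopping rule takes its place.

Lower bounds for local privacy and bounded communication (Kasiviswanathan et al., 2011; Steinhardt et al., 2016) apply when each example is masked or compressed separately. Reducing to that setting by dividing the noise among the examples replaces $\mu^2$ by $n\mu^2$. Privacy alone cannot give our result either, because general private algorithms learn parities from $O(d)$ examples (Kasiviswanathan et al., 2011).

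## 2. Theoretical Setup

### 2.1. Setting and Review of Noisy Gradient Descent

Inputs are drawn from an arbitrary probability distribution on $\mathcal X$, and $\langle f,h\rangle=\mathbb E_x[f(x)h(x)]$. A Boolean target is a function $f:\mathcal X\to\{-1,1\}$. The training set consists of $n\ge1$ independent examples $z_j=(x_j,f(x_j))$. All maps are assumed measurable.

Let $g_\theta$ be a model with parameters $\theta\in\mathbb R^p$. Let $\bar\nabla(\theta;z)$ be the gradient of the loss on example $z$, clipped to Euclidean norm at most $R$. Noisy gradient descent takes the steps

$$\theta_t=\theta_{t-1}-\eta_t\sum_{j=1}^n\bar\nabla(\theta_{t-1};z_j)+\sigma_t\xi_t,\qquad t=1,\dots,T,\tag{1}$$

where the $\xi_t$ are independent standard Gaussian vectors. The initialization is independent of the data and otherwise arbitrary.

Our results hold for a larger class. A *noisy-sum method* starts from a data-independent random seed $Y_0$ and observes

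$$Y_t=\sum_{j=1}^n m_{tj}\,\psi_t(z_j;Y_0,\dots,Y_{t-1})+\xi_t.\tag{2}$$

The queries $\psi_t$ are arbitrary $\mathbb R^p$-valued maps. The minibatch indicators $m_{tj}$ are independent Bernoulli variables with mean $q\in(0,1]$. The predicted function $\hat f$ is any function of the *trajectory* $Y=(Y_0,\dots,Y_T)$. We abbreviate the query to $\psi_t(z)$.

Equation 1 is the case $q=1$ and $\psi_t=-(\eta_t/\sigma_t)\bar\nabla$. The class also includes weight decay, and momentum or adaptive preconditioning applied to the noisy sums.

### 2.2. Exposure

A full-batch method ($q=1$) has *exposure at most* $\mu^2$ if, for every example $z$ and every trajectory,

$$\sum_{t=1}^T\|\psi_t(z)\|^2\le\mu^2.\tag{3}$$

This is the per-example quantity used in Gaussian privacy accounting (Feldman & Zrnic, 2021; Dong et al., 2022). For general $q$ we require

$$\prod_{t=1}^T\Big[1+q^2\big(e^{12\|\psi_t(z)\|^2}-1\big)\Big]\le e^{12\mu^2},\tag{4}$$

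which reduces to Equation 3 when $q=1$. Three cases indicate the scale.

- For Equation 1, one may take $\mu^2=R^2\sum_t\eta_t^2/\sigma_t^2$.
- Langevin training at temperature $\vartheta$ has $\sigma_t^2=2\vartheta\eta_t$, giving $\mu^2=R^2\sum_t\eta_t/(2\vartheta)$. The loss is summed over examples, so training for a fixed time lets each example move the weights by an amount that does not shrink with $n$. The exposure is nevertheless independent of $n$.
- For minibatch training with $\|\psi_t\|\le c_t\le1/4$, one may take $\mu^2=2q^2\sum_tc_t^2$.

### 2.3. Learnability

We assume $\|\hat f\|_2\le1$. For example, $\hat f$ may be the sign of the network's output, or the output truncated to $[-1,1]$. Some normalization is needed, since rescaling the output would otherwise increase learnability without limit.

Let $Q_f$ be the law of the trajectory when the labels come from $f$. Let $Q_0$ be its law when the labels are independent random signs. Following Simon et al. (2021), define the learnability of $f$, together with its random-label baseline, by

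$$\mathcal L(f)=\mathbb E_{Q_f}\langle f,\hat f\rangle,\qquad \mathcal L_0(f)=\mathbb E_{Q_0}\langle f,\hat f\rangle.\tag{5}$$

If $\hat f$ is Boolean, its expected accuracy is $(1+\mathcal L(f))/2$.

The baseline records any preference the method has before seeing informative labels. By Bessel's inequality, $\sum_f\mathcal L_0(f)^2\le1$ over any orthonormal family. The baseline vanishes whenever $\hat f$ and $-\hat f$ have the same law under random labels.

## 3. Main Theoretical Results

Proofs appear in Appendices B and C. Families of targets are finite or countable, and we write

$$\mathcal B=300\,n^2\big(e^{12\mu^2}-1\big).$$

**Theorem 3.1** (Quadratic budget of learnability). *For every noisy-sum method with exposure at most $\mu^2$ and $\|\hat f\|_2\le1$, and every orthonormal family $\mathcal F$ of Boolean functions,*

$$\sum_{f\in\mathcal F}\big|\mathcal L(f)-\mathcal L_0(f)\big|\le2+\mathcal B.\tag{6}$$

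The bound does not depend on the size of $\mathcal F$, and it requires no smoothness of the network or control on how far its kernel moves. The absolute values prevent a method from financing large learnabilities with negative ones. At a given exposure, an architecture can choose how to spend this budget but cannot exceed it.

The next result shows that the quadratic budget is available.

**Theorem 3.2** (The budget is attained). *For every $\gamma\in(0,1/2)$ there is a constant $C_\gamma$ with the following property. Let $\mathcal F=\{f_1,\dots,f_M\}$ be an orthonormal Boolean family with $M\ge2$, and let $0<\mu\le1$. In each case below, there is a method with exposure at most $\mu^2$ that outputs $\hat f=f$ with probability at least $1-\gamma$, for every target $f\in\mathcal F$.*

*(a) If $n\ge C_\gamma\sqrt M/\mu$, some full-batch noisy-sum method does so.*

*(b) If $n\ge C_\gamma\sqrt M\log M/\mu$, Equation 1 does so with the hinge loss and the network*

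$$g_w(x)=\sum_{i=1}^Mw_i^2f_i(x),\qquad \hat f=\operatorname{sign}g_w.\tag{7}$$

In both cases the left side of Equation 6 is at least $(1-2\gamma)M-\sqrt M$. For $\mu\le1$ and $n\mu$ above an absolute constant, the largest possible total learnability is therefore $\Theta(n^2\mu^2)$.

Equation 7 is a two-layer diagonal network, a standard simple model of feature learning (Woodworth et al., 2020). On a complete Boolean basis, it learns every member from about $\sqrt M$ examples. By the conservation law, kernel regression needs $n\ge(1-2\gamma)M$ to reach the same learnabilities.

Theorem 3.1 is a special case of a statement about arbitrary data distributions.

**Theorem 3.3** (Budget of distinguishability). *Let $P_0$ and $P_f=(1+u_f)P_0$, for $f\in\mathcal F$, be probability distributions on examples. Suppose $u_f\in L^2(P_0)$ and*

$$\sum_{f\in\mathcal F}\Big(\int u_fh\,dP_0\Big)^2\le\beta\int h^2\,dP_0\qquad\text{for all }h\in L^2(P_0).\tag{8}$$

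*Run a noisy-sum method with exposure at most $\mu^2$ on $n$ independent examples from $P_f$ or $P_0$, and let $Q_f$ or $Q_0$ be the law of its trajectory.*

*(a) The total variation distances satisfy*

$$\sum_f\mathrm{TV}(Q_f,Q_0)^2\le\beta\mathcal B.$$

*(b) If statistics $\phi_f$ satisfy $\sum_f\phi_f(Y)^2\le1$ for every $Y$, then*

$$\sum_f\big|\mathbb E_{Q_f}\phi_f-\mathbb E_{Q_0}\phi_f\big|\le2+\beta\mathcal B.$$

To obtain Theorem 3.1, take $P_0$ to be the random-label distribution. Then $u_f(x,y)=yf(x)$. These functions are orthonormal, so $\beta=1$, and part (b) applies with $\phi_f=\langle f,\hat f\rangle$.

For indistinguishability, gradients need to be controlled only during training on the reference distribution.

**Corollary 3.4** (Training without clipping). *Assume Equation 8, and consider a full-batch method with no prior bound on its exposure. Suppose that $\sup_z\sum_t\|\psi_t(z)\|^2\le\mu^2$ with probability at least $1-\delta$ under $Q_0$. Then*

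$$\sum_f\big(\mathrm{TV}(Q_f,Q_0)-\delta\big)_+^2\le\beta\mathcal B.$$

## 4. Method and Consequences

The proof of Theorem 3.3 has five steps.

1. We replace random-label examples by true ones, one at a time. The effect of a replacement is given by a martingale $F_t$, the correlation between the target and the likelihood ratio for inserting one example.
2. If the other examples carry random labels, orthogonality makes this martingale small for most targets. Once they carry true labels, the queries may adapt to the target, and that argument fails.
3. We split the noise into independent parts $A$ and $B$. Part $B$ masks the inserted example. Part $A$ is revealed and used to compute an alarm, which rings when a simulated version of $F_t$ becomes large. The alarm depends on the data only through the trajectory.
4. Reverse hypercontractivity shows that, until the alarm rings, the real martingale has size $O(1/n)$ in mean square. This holds for every choice of the other examples, including ones that reveal the target.
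5. Each replacement now changes the alarm probability by at most $1/n$ times the alarm probability on the remaining examples. After $n$ replacements, the bound on its sum over targets has grown by at most a factor of $e$.

### 4.1. Case Study: Learning Parities

Let $x$ be uniform on $\{-1,1\}^d$, and let $\chi_S(x)=\prod_{i\in S}x_i$.

**Corollary 4.1** (Parities).

*(a) If a noisy-sum method with exposure at most $\mu^2$ has $\mathcal L(\chi_S)\ge\gamma$ for every $S$, then*

$$\mathcal B\ge\gamma2^d-2^{d/2}-2.$$

*For fixed $\gamma>0$, this forces $n=\Omega(2^{d/2})$ when $\mu$ is bounded, and $n=\Omega(2^{d/4})$ when $\mu^2\le d/36$.*

*(b) Train a fully connected network by Equation 1 with exposure at most $\mu^2$. Suppose the law of its initialization is invariant under permutations of the input coordinates, and let $\hat f$ be the sign or truncation of its output. Then, for every $S$ of size $k$,*

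$$|\mathcal L(\chi_S)|\le\binom dk^{-1/2}+(2+\mathcal B)\binom dk^{-1}.$$

*(c) There is a smooth model with $2^d$ parameters for which one step of Equation 1, with $n=d+7$ and exposure $13(d+8)$, recovers each parity with probability at least $0.98$.*

Parts (a) and (c) place the transition from exponential to polynomial sample complexity at exposure of order $d$. They also show that the factor $e^{12\mu^2}$ cannot be replaced by $e^{o(\mu^2)}$.

For Langevin training with fixed $R$ and fixed total time, a temperature of order $1/d$ already makes parities exponentially hard.

### 4.2. Statistical Queries and Private Training

Exact orthogonality is not essential. If $M$ Boolean functions have pairwise correlations at most $1/M$ in absolute value, their Gram matrix has norm at most two. Equation 8 then holds with $\beta=2$, and Theorem 3.3(b) applies to $\phi_f=\langle f,\hat f\rangle/\sqrt2$.

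Consequently, a class with superpolynomial statistical query dimension (Blum et al., 1994) cannot be learned with inverse-polynomial advantage by a noisy-sum method with polynomial sample size and logarithmic exposure. This holds however often the data are reused.

The standard method for private deep learning (Abadi et al., 2016) has the form of Equation 2. At bounded exposure it needs $\Omega(2^{d/2})$ examples to learn parities, for every architecture, although other private algorithms need only $O(d)$.

## 5. Conclusions

The picture of inductive bias as a limited budget extends beyond the kernel regime. For Boolean targets and noisy training at fixed exposure, the budget has order $n^2$, compared with $n$ for kernel regression. At larger exposure it can grow exponentially in $\mu^2$, and no faster.

The law is an inequality, and we have not optimized its constants. It does not cover noiseless training, for which Corollary 4.1(c) rules out a polynomial budget valid for all models. For real-valued targets it requires Equation 8, which orthogonality of the targets alone does not supply. It remains open whether standard architectures obey a similar budget without injected noise.

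## A. Review of Gaussian Hypercontractivity

Let $G$ and $G'$ be independent standard Gaussian vectors in any finite dimension. Define

$$(\mathsf T_\rho h)(g)=\mathbb E\,h\big(\rho g+\sqrt{1-\rho^2}\,G'\big),\qquad \|h\|_a=\big(\mathbb E|h(G)|^a\big)^{1/a}.$$

Nelson (1973) proved that $\|\mathsf T_\rho h\|_b\le\|h\|_a$ when $1<a<b$ and $\rho^2\le(a-1)/(b-1)$. Borell (1982) proved that, for $h\ge0$, $\|\mathsf T_\rho h\|_b\ge\|h\|_a$ when $b<a<1$ and $\rho^2\le(1-a)/(1-b)$. We use one case of each:

$$\|\mathsf T_{1/\sqrt7}\,h\|_8\le\|h\|_2,\tag{9}$$

$$\|\mathsf T_{1/2}\,h\|_{-1}\ge\|h\|_{1/2}\qquad(h\ge0).\tag{10}$$

## B. Proofs: Upper Bounds

We may fix the seed $Y_0$. Averaging over it preserves Theorem 3.3(a) by Jensen's inequality, and Theorem 3.3(b) by the triangle inequality. Equation 4 makes the queries uniformly bounded, so all Gaussian integrals of the functions $F_t^v$ below are finite.

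The same query maps define a trajectory on a dataset of any size, including the empty one. In this appendix, a *fixed dataset* $D$ is a finite list of examples together with their minibatch indicators. Given $D$, each $Y_t$ is a function of $\xi_1,\dots,\xi_t$.

### B.1. Splitting the Noise

Write $\xi=(\xi_1,\dots,\xi_T)\in\mathbb R^{pT}$. Introduce standard Gaussian vectors $G,G'\in\mathbb R^{pT}$ and a uniform variable $U\in(0,1)$, all independent of each other, of $\xi$, and of the data. Set

$$A=\xi+G/\sqrt2,\qquad B=\xi-\sqrt2\,G.$$

The vectors $A$ and $B$ are uncorrelated, hence independent. Their coordinates have variances $3/2$ and $3$, and $\xi=(2A+B)/3$.

Write $\mathbb P_D$ and $\mathbb E_D$ for probability and expectation when the method runs on $D$. Define the filtration

$$\mathcal G_t=\sigma(A,U,Y_1,\dots,Y_t).$$

For a trajectory $Y$, a vector $c=(c_1,\dots,c_T)\in\mathbb R^{pT}$, and $v>0$, put

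$$\Lambda_t^v(z;Y,c)=\prod_{r\le t}\Big[1-q+q\exp\Big(\psi_r(z)\cdot c_r-\frac v2\|\psi_r(z)\|^2\Big)\Big],$$

$$F_t^v(Y,c)=\int u_f(z)\,\Lambda_t^v(z;Y,c)\,dP_0(z).$$

These depend on $Y$ only through $Y_1,\dots,Y_{t-1}$. Since $u_f$ has mean zero, $F_0^v=0$.

**Lemma B.1** (Replacing one example). *Let $\tau\le T$ be a $(\mathcal G_t)$-stopping time, and let $V$ be bounded and $\mathcal G_\tau$-measurable. Suppose both are fixed functions of $(A,U,Y)$. Add an example $z$, with fresh minibatch indicators, to a fixed dataset $D$. Then*

$$\mathbb E_{z\sim P_f}\mathbb E_{D+z}V-\mathbb E_{z\sim P_0}\mathbb E_{D+z}V=\mathbb E_D\big[V\,F_\tau^3(Y,B)\big].$$

*Proof.* Under $\mathbb P_D$, the vector $B_t$ is independent of $\mathcal G_{t-1}$. Conditionally on $\mathcal G_{t-1}$, the observation $Y_t$ is therefore Gaussian with covariance $I/3$, and its deviation from its mean is $B_t/3$.

Adding $z$ with indicators $(m_t)$ shifts this mean by $m_t\psi_t(z)$ and leaves the law of $(A,U)$ unchanged. The likelihood ratio on $\mathcal G_t$ is thus

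$$\prod_{r\le t}\exp\Big(m_r\psi_r(z)\cdot B_r-\frac32m_r\|\psi_r(z)\|^2\Big).$$

Its average over the indicators is $\Lambda_t^3(z;Y,B)$. Apply this to $V\mathbf 1\{\tau=t\}$, sum over $t$, and integrate against $P_f-P_0=u_fP_0$. ∎

### B.2. The Alarm

Fix $f$ and let $\kappa=1/(10n^2)$. Define

$$H_t(Y,c)=\max_{0\le r\le t}|F_r^3(Y,c)|,$$

$$\Theta_t=\Big(\mathbb E_{G'}\,H_t\big(Y,A+\sqrt{3/2}\,G'\big)^8\Big)^{1/4}.$$

The sequence $\Theta_t$ is nondecreasing and starts at zero. For $t\ge1$, $\Theta_t$ is $\mathcal G_{t-1}$-measurable. Hence

$$\tau=\max\{t\le T:\Theta_t\le\kappa U\}$$

is a stopping time. The *alarm* is the event

$$\mathcal A_f=\{\tau<T\}=\{\Theta_T>\kappa U\},$$

which belongs to $\mathcal G_\tau$. Neither definition refers to the dataset.

The following lemma is the main step.

**Lemma B.2** (The alarm controls the martingale). *For every fixed dataset $D$,*

$$\mathbb E_D\big[F_\tau^3(Y,B)^2\big]\le\frac{\mathbb P_D(\mathcal A_f)}{n^2}.$$

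*Proof.* Condition on $\xi$ throughout. This fixes $Y$, and hence all the queries, while $G$ and $U$ keep their original laws. Define the deterministic, nondecreasing sequence

$$s_t=\Big(\mathbb E_G\,H_t(Y,\xi-\sqrt2\,G)^4\Big)^{1/2}.$$

If $s_T=0$, the left side of the conditional inequality vanishes. Assume $s_T>0$.

*Lower tail of $\Theta_t$.* Let $h(g)=H_t(Y,\xi+\sqrt2\,g)^8$. Since

$$A+\sqrt{3/2}\,G'=\xi+\sqrt2\Big(\tfrac12G+\tfrac{\sqrt3}2G'\Big),$$

we have $\Theta_t^4=(\mathsf T_{1/2}h)(G)$. By symmetry of the Gaussian distribution, $\|h\|_{1/2}=s_t^4$. Whenever $s_t>0$, Equation 10 gives

$$\mathbb E\,\Theta_t^{-4}\le s_t^{-4}.\tag{11}$$

Markov's inequality then yields

$$\mathbb P(\tau\ge t)\le\mathbb P(\Theta_t\le\kappa)\le(\kappa/s_t)^4.\tag{12}$$

*Size of the stopped martingale.* Partition the times into the intervals

$$I_*=\{t:s_t\le\kappa\},\qquad I_k=\{t:2^k\kappa<s_t\le2^{k+1}\kappa\}\quad(k\ge0).$$

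For any nonempty interval $I$, monotonicity of $H_t$ and Cauchy–Schwarz give

$$\mathbb E\big[F_\tau^3(Y,B)^2\,\mathbf 1\{\tau\in I\}\big]\le s_{\max I}\;\mathbb P(\tau\ge\min I)^{1/2}.$$

The interval $I_*$ contributes at most $\min(s_T,\kappa)$. By Equation 12, $I_k$ contributes at most $2^{k+1}\kappa\cdot2^{-2k}$. These latter bounds sum to $4\kappa$, and all the $I_k$ are empty unless $s_T>\kappa$. Therefore

$$\mathbb E\big[F_\tau^3(Y,B)^2\big]\le5\min(s_T,\kappa).\tag{13}$$

*Probability of the alarm.* Equation 11 implies $\mathbb E\,\Theta_T^{-1}\le s_T^{-1}$. By Jensen's inequality,

$$\mathbb P(\mathcal A_f)=\mathbb E\min\Big(1,\frac{\Theta_T}\kappa\Big)\ge\mathbb E\,\frac1{1+\kappa/\Theta_T}\ge\frac1{1+\kappa/s_T}\ge\frac{\min(s_T,\kappa)}{2\kappa}.$$

The right side of Equation 13 is thus at most $10\kappa\,\mathbb P(\mathcal A_f)=\mathbb P(\mathcal A_f)/n^2$. Averaging over $\xi$ completes the proof. ∎

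### B.3. Summing the Alarms

Set $b=40\beta n^2(e^{12\mu^2}-1)$, so that $\beta\mathcal B=7.5\,b$.

**Lemma B.3** (One dataset triggers few alarms). *For every fixed dataset $D$,*

$$\sum_f\mathbb P_D(\mathcal A_f)\le b.$$

*Proof.* For any vector $a$, a Gaussian integral shows that $\mathsf T_{1/\sqrt7}$ maps the function

$$g\mapsto\exp\big(\sqrt{21/2}\;a\cdot g-6\|a\|^2\big)$$

to

$$g\mapsto\exp\big(\sqrt{3/2}\;a\cdot g-\tfrac32\|a\|^2\big).$$

Expand the product defining $\Lambda_t^{12}$ and apply this identity to each term. With $A$ and $Y$ fixed, we obtain

$$F_t^3\big(Y,A+\sqrt{3/2}\,g\big)=\mathsf T_{1/\sqrt7}\Big[F_t^{12}\big(Y,A+\sqrt{21/2}\;\cdot\,\big)\Big](g).$$

Let $W=A+\sqrt{21/2}\,G'$. The operator $\mathsf T_{1/\sqrt7}$ is an average, so moving an absolute value and a maximum inside it gives an upper bound. Equation 9 therefore implies

$$\Theta_T\le\mathbb E_{G'}\max_{t\le T}F_t^{12}(Y,W)^2.\tag{14}$$

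Now use the filtration generated by $(\xi_r,G_r,G'_r)_{r\le t}$. Each query $\psi_t$ is determined by the past. The vector $W_t$ is independent of the past and has covariance $12I$. Thus $\Lambda_t=\Lambda_t^{12}(z;Y,W)$ is a martingale with mean one for each $z$, and $F_t^{12}(Y,W)$ is also a martingale.

The $t$th factor of $\Lambda_t$ has conditional second moment

$$\omega_t(z)=1+q^2\big(e^{12\|\psi_t(z)\|^2}-1\big).$$

It follows that $\Lambda_t^2/\prod_{r\le t}\omega_r(z)$ is a martingale with mean one. Equation 4 now gives

$$\mathbb E_D(\Lambda_T-1)^2\le e^{12\mu^2}-1.$$

Apply Equation 14, Doob's $L^2$ inequality, and Equation 8 with $h=\Lambda_T-1$:

$$\sum_f\mathbb E_D\Theta_T\le4\sum_f\mathbb E_D\,F_T^{12}(Y,W)^2\le4\beta\big(e^{12\mu^2}-1\big).$$

The result follows because $\mathbb P_D(\mathcal A_f)\le\mathbb E_D\Theta_T/\kappa$. ∎

### B.4. Proof of Theorem 3.3

Write $\mathbb P_{k,l}^f$ and $\mathbb E_{k,l}^f$ for a run on $k$ examples from $P_f$ and $l$ examples from $P_0$, all independent. When $k=0$, this law does not depend on $f$, and we omit the superscript.

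Average Lemmas B.1 and B.2 over such a dataset and apply Cauchy–Schwarz. For every bounded $\mathcal G_\tau$-measurable $V$,

$$\big|\mathbb E_{k+1,l}^fV-\mathbb E_{k,l+1}^fV\big|\le\frac1n\sqrt{\mathbb E_{k,l}^f[V^2]\;\mathbb P_{k,l}^f(\mathcal A_f)}.\tag{15}$$

If $\mathbf 1_{\mathcal A_f}\le V\le1$, this implies

$$\mathbb E_{k+1,l}^fV\le\mathbb E_{k,l+1}^fV+\frac1n\,\mathbb E_{k,l}^fV.$$

Induction on $k$, using Pascal's rule, gives

$$\mathbb E_{k,l}^fV\le\sum_{i=0}^k\binom ki n^{-i}\;\mathbb E_{0,k+l-i}V.\tag{16}$$

For $k\le n$, the coefficients sum to at most $e$. Every law on the right is independent of $f$, so Lemma B.3 can be averaged over it. Taking $V=\mathbf 1_{\mathcal A_f}$ yields

$$\sum_f\mathbb P_{k,l}^f(\mathcal A_f)\le eb\qquad(k\le n).\tag{17}$$

*Part (a).* For an event $E$ of trajectories, take $V=\mathbf 1_E\mathbf 1_{\mathcal A_f^c}$. This is $\mathcal G_\tau$-measurable because $\tau=T$ on $\mathcal A_f^c$. Telescoping Equation 15 gives

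$$Q_0(E)-Q_f(E)\le\mathbb P_{0,n}(\mathcal A_f)+\frac1n\sum_{k=0}^{n-1}\sqrt{\mathbb P_{k,n-1-k}^f(\mathcal A_f)}.$$

Take the supremum over $E$, and bound the first probability by its square root. Minkowski's inequality, Lemma B.3 and Equation 17 give

$$\sum_f\mathrm{TV}(Q_f,Q_0)^2\le(1+\sqrt e)^2\,b\le\beta\mathcal B.$$

*Part (b).* Apply Equation 16 to $V=\mathbf 1_{\mathcal A_f}+\phi_f^2\mathbf 1_{\mathcal A_f^c}$. Since $\sum_f\phi_f^2\le1$, we obtain

$$\sum_f\mathbb E_{k,l}^f\big[\phi_f^2\mathbf 1_{\mathcal A_f^c}\big]\le e(1+b)\qquad(k\le n).\tag{18}$$

Split $\phi_f$ according to whether the alarm rings. Since $|\phi_f|\le1$, the terms on $\mathcal A_f$ contribute at most $eb+b$ in total.

For the remaining terms, telescope Equation 15 with $V=\phi_f\mathbf 1_{\mathcal A_f^c}$. Sum over $f$ using Cauchy–Schwarz and Equations 17 and 18. Their contribution is at most $e\sqrt{b(1+b)}$. Altogether,

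$$\sum_f\big|\mathbb E_{Q_f}\phi_f-\mathbb E_{Q_0}\phi_f\big|\le(e+1)b+e\big(b+\tfrac12\big)\le2+\beta\mathcal B.$$

This proves Theorem 3.3, and with it Theorem 3.1. ∎

### B.5. Proof of Corollary 3.4

Modify the method by setting its queries to zero from the first step at which $\sup_z\sum_{r\le t}\|\psi_r(z)\|^2$ would exceed $\mu^2$. This decision depends only on earlier observations. The modified method has exposure at most $\mu^2$. Call its trajectory laws $Q_f'$ and $Q_0'$.

Let $N$ be the set of trajectories on which no modification occurs. The original and modified laws agree on subsets of $N$. For every event $E$,

$$Q_0(E)-Q_f(E)\le\delta+Q_0'(E\cap N)-Q_f'(E\cap N)\le\delta+\mathrm{TV}(Q_f',Q_0').$$

Apply Theorem 3.3(a) to the modified method. ∎

### B.6. Proof of Corollary 4.1(a) and (b)

Bessel's inequality and Cauchy–Schwarz give $\sum_S|\mathcal L_0(\chi_S)|\le2^{d/2}$. Theorem 3.1 then gives the inequality in (a). The sample bounds follow by solving for $n$, using $e^{1/3}<\sqrt2$ for the second.

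For (b), permuting the input coordinates corresponds to permuting the first-layer weights. This is an orthogonal transformation of the parameters. It commutes with the clipped gradient update and preserves the laws of the noise and initialization. Hence $\mathcal L(\chi_S)$ and $\mathcal L_0(\chi_S)$ depend only on $|S|$. Apply Theorem 3.1 and Bessel's inequality to the $\binom dk$ parities of degree $k$. ∎

## C. Proofs: Constructions

For Theorem 3.2, let the target be $f_*$ and write

$$c_i=\frac1n\sum_{j=1}^nf_*(x_j)f_i(x_j).$$

Then $c_*=1$. By orthogonality and Hoeffding's inequality,

$$\mathbb P\Big(\max_{i\ne*}|c_i|>\varepsilon\Big)\le2Me^{-n\varepsilon^2/2}.\tag{19}$$

### C.1. Proof of Theorem 3.2(a)

We adapt median elimination (Even-Dar et al., 2006). Start with all $M$ candidates. In round $r$, set $\lambda_r^2=16\log(2^{r+2}/\gamma)$. The query has coordinate $\lambda_ryf_i(x)/n$ for each surviving candidate $i$, and zero in the other coordinates. Keep the half with the largest answers, rounding up, and stop when one candidate remains.

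At most $M2^{2-r}$ candidates enter round $r$. The exposure is therefore at most

$$\frac1{n^2}\sum_{r\ge1}\lambda_r^2M2^{2-r}=O_\gamma(M/n^2).$$

This is at most $\mu^2$ when $C_\gamma$ is large enough. Enlarging $C_\gamma$ if needed, Equation 19 gives $\max_{i\ne*}|c_i|\le1/2$ with probability at least $1-\gamma/2$.

Condition on such a dataset. A given competitor beats the target in round $r$ with probability at most $e^{-\lambda_r^2/16}$. The target is removed only if at least half of the candidates beat it. By Markov's inequality, this has probability at most

$$2e^{-\lambda_r^2/16}=\gamma2^{-r-1}.$$

These probabilities sum to at most $\gamma/2$. ∎

### C.2. Proof of Theorem 3.2(b)

Let $a=\gamma/35$, and let $T$ be the least positive integer with $4^T\ge30MT/a^3$. Then

$$T\ge2,\qquad T=O_\gamma(\log M),\qquad 4^T\le120MT/a^3.$$

Use the hinge loss $\max(0,1-yg_w(x))$ and set

$$w_0=0,\qquad R=2,\qquad\eta=\frac1{2n},\qquad\sigma^2=\frac{3a}{4^T-1}.$$

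The exposure is at most

$$\frac T{n^2\sigma^2}\le\frac{40MT^2}{a^4n^2}\le\mu^2$$

for large enough $C_\gamma$. Since $\log^2M=O(\sqrt M)$, Equation 19 also gives $\max_{i\ne*}|c_i|\le1/T$ with probability at least $1-a$. Condition on such a dataset.

While $\|w\|<1$, we have $|g_w|<1$, and each example's gradient has norm $2\|w\|<R$. Equation 1 is then the linear recursion

$$w_{t,i}=(1+c_i)w_{t-1,i}+\sigma\xi_{t,i}.\tag{20}$$

Run this recursion through time $T$. Its target coordinate has law $w_{T,*}\sim N(0,a)$, and the other coordinates satisfy

$$\mathbb E\sum_{i\ne*}w_{T,i}^2\le e^2MT\sigma^2\le\frac{30aMT}{4^T}\le a^4.$$

Consequently,

$$\mathbb P(w_{T,*}^2\le a^3)\le a,\qquad\mathbb P\Big(\sum_{i\ne*}w_{T,i}^2\ge a^3\Big)\le a.$$

The vector with coordinates $(1+c_i)^{T-t}w_{t,i}$ is a martingale, and each multiplier is at least $(1-1/T)^T\ge1/4$. Doob's maximal inequality gives

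$$\mathbb P\Big(\max_{t\le T}\|w_t\|\ge1\Big)\le16\,\mathbb E\|w_T\|^2\le32a.$$

With overall probability at least $1-35a=1-\gamma$, training therefore follows Equation 20 throughout and ends with $w_{T,*}^2>\sum_{i\ne*}w_{T,i}^2$. On this event, $\operatorname{sign}g_{w_T}=f_*$ at every input. ∎

### C.3. Proof of Corollary 4.1(c)

The model stores its training set and then decodes it, in the spirit of the emulation arguments of Abbe & Sandon (2020).

Identify the cube with $\mathbb F_2^d$. A sample of size $n=d+7$ spans this space with probability at least $1-2^{-7}$, by a union bound over nonzero linear functionals. For a spanning sample labelled by a parity, the nonzero integer vector

$$v=\sum_{j=1}^ny_je_{x_j}\in\mathbb R^{\mathcal X}$$

determines that parity. Call it $\chi_v$.

The closed $\ell^\infty$ balls of radius $1/3$ around these finitely many vectors, and around zero, are disjoint. Choose a smooth map $h:\mathbb R^{\mathcal X}\to\mathbb R^{\mathcal X}$ that vanishes on the ball around zero and equals $(n+1)\chi_v$ on the ball around $v$. Define

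$$g_\theta(x)=\theta_x+h(\theta)_x.$$

Take one hinge-loss step from $\theta_0=0$, with $\eta=R=1$ and $\sigma^{-2}=13(d+8)$. The exposure is $13(d+8)$, and $\theta_1=v+\sigma\xi_1$. A Gaussian tail bound gives

$$\mathbb P\big(\|\sigma\xi_1\|_\infty>1/3\big)\le2^{d+1}e^{-13(d+8)/18}\le2^{-7}.$$

Outside the two failure events, $h(\theta_1)=(n+1)\chi_v$ and $\|\theta_1\|_\infty\le n+1/3$. Hence $\operatorname{sign}g_{\theta_1}=\chi_v$ with probability at least $1-2^{-6}>0.98$. ∎
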